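# Proximal local means: coresets of optimal distortion for the distance to measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance to measure (DTM) with mass parameter $h$ is a power distance with too many centres to be handled directly. In practice it is replaced by a power distance with $k$ centres, such as the witnessed distance or the $k$-PDTM of Brécheteau and Levrard. No multiplicative guarantee is possible with fewer than $\lfloor 1/h\rfloor$ centres. We ask which guarantee is possible with about that many, for every measure and in every dimension.

The answer is $\sqrt3$. For a cloud of $n$ points, one centre per point gives the factor $\sqrt3$, where the best known factor was $\sqrt6$. For any measure, $O_\varepsilon(h^{-1}\log(2/h))$ centres give $\sqrt3+\varepsilon$. Every factor below $\sqrt3$ requires polynomially more centres. More generally, for $1\le\rho\le2$, we obtain the factor $(1+\rho^{-1/2}+\rho^{-1})^{1/2}$ with $h^{-\rho-o(1)}$ centres. This trade-off is tight at $\rho=2,\frac32,\frac43,\frac54,\dots$

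## 1 Introduction

### 1.1 Background on approximations of the DTM

Let $P$ be a probability measure on $\mathbb R^d$ with a finite second moment, and let $h\in(0,1]$. To infer the shape of $P$ in the presence of outliers, Chazal, Cohen-Steiner and Mérigot [6] study the sub-level sets of the following function.

**Definition 1 (DTM).**
$$d^2_{P,h}(x)=\frac1h\int_0^h\delta^2_{P,l}(x)\,dl,\qquad \delta_{P,l}(x)=\inf\{r>0\mid P(\overline B(x,r))>l\}.$$

When $P$ is uniform on $n$ points and $h=q/n$, this is the mean squared distance from $x$ to its $q$ nearest neighbours. The sub-level sets are then unions of up to $\binom nq$ balls. One therefore looks for a *$k$-power distance*
$$f(x)=\Big(\min_{1\le i\le k}\|x-\theta_i\|^2+\omega_i^2\Big)^{1/2}$$
close to $d_{P,h}$, since its sub-level sets are unions of $k$ balls.

**Definition 2.** The function $f$ has *distortion at most $c$* if $a\,d_{P,h}\le f\le ac\,d_{P,h}$ on $\mathbb R^d$ for some $a>0$.

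The distortion controls the interleaving of the sub-level sets at all scales. It thus controls the persistence diagram on a logarithmic scale [4].

Guibas, Mérigot and Morozov [11] introduced the witnessed distance, which has $n$ centres, and bounded its distortion by $2+\sqrt2$. Buchet, Chazal, Oudot and Sheehy [4, Section 4.3] improved this bound to $\sqrt6$, and gave examples where the distortion approaches $1+\sqrt2$. They also proposed a second $n$-power distance. It lies between $d_{P,h}/\sqrt2$ and $\sqrt3\,d_{P,h}$, which again gives distortion $\sqrt6$. We know of no better bound for a linear number of centres in arbitrary dimension.

Smaller summaries have also been studied. Har-Peled and Kumar [12] approximate the distance to the $q$-th neighbour within a constant factor from $n/q$ weighted points. They also give $(1+\varepsilon)$-approximate data structures, of size exponential in $d$. Brécheteau and Levrard [2] define the $k$-PDTM as the $k$-power distance above the DTM whose square is smallest in $L_1(P)$. They show that its centres belong to a convex set of local means of $P$, and that its error is $O(k^{-2/d'})$ for regular $d'$-dimensional measures.

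On the negative side, Mérigot [14] proves that an additive error of order $1/d$ may require $d^{\Omega(d)}$ centres. This does not exclude any constant distortion $c>1$.

### 1.2 Contribution

The rates of [2] say little when the dimension exceeds $\log k$. Yet a coreset for the DTM has a natural size that does not involve the dimension. If $P$ is uniform on $\lfloor1/h\rfloor$ points, the DTM vanishes at each of them, so a finite distortion requires $k\ge\lfloor1/h\rfloor$. We ask what local means can achieve with about $1/h$ centres, and how fast the distortion improves with more.

First, we select local means by a convex minimization instead of a nearest neighbour query. For a cloud of $n$ points, this gives an $n$-power distance with
$$d_{P,h}\le f\le\sqrt3\,d_{P,h}$$
(Theorem 6). For an arbitrary $P$, a random sample of size $O_\varepsilon(h^{-1}\log(2/h))$ gives distortion $\sqrt3+\varepsilon$ (Theorem 8). A dimension-free guarantee for the $k$-PDTM follows (Corollary 9).

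Second, we show that $\sqrt3$ is optimal among all power distances, and we quantify the cost of going below it. Set
$$c_\rho=\Big(1+\frac1{\sqrt\rho}+\frac1\rho\Big)^{1/2},$$
so that $c_1=\sqrt3$, $c_{3/2}\approx1.576$ and $c_2\approx1.486$.

- For $1\le\rho\le2$, distortion $c_\rho$ is achieved with $h^{-\rho-o(1)}$ centres (Proposition 14 and Theorem 15).
- For $\rho=q/(q-1)$ with $q\ge2$ an integer, any smaller distortion requires $\Omega(h^{-\rho})$ centres (Theorem 12).

Hence the number of centres needed for distortion $c$ has exponent
$$1+\tfrac23(3-c^2)+O\big((3-c^2)^2\big)$$
in $1/h$ as $c\uparrow\sqrt3$. The exponent is exactly $2$ for $\sqrt2<c<c_2$. Between consecutive values $c_{q/(q-1)}$, our bounds leave a gap (Corollary 16).

The upper bounds use the parametrization of monotone maps due to Minty [15], in the spirit of the approximation of convex bodies in [3, 8]. It reduces our problem to a covering problem. Maurey's method [17] covers means by averages of an integer number of sample points, and so only yields integer exponents. Our main technical step is a substitute for a *fractional* number of sample points. It relies on the Gaussian observation process behind Eldan's stochastic localization [10]. The gain from recentring on a cluster is reminiscent of data-dependent hashing [1].

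### 1.3 Organization of the paper

Section 2 introduces proximal local means. Section 3 builds the coresets of distortion $\sqrt3$ and gives an algorithm. Section 4 deals with smaller distortions. The longer proofs are in the Appendix.

## 2 Local means and the DTM

### 2.1 Notation and definitions

We write $\nu\varphi(u)$ for the integral of $\varphi$ with respect to $\nu$, and $d_S$ for the distance to a set $S$. The letter $C$ denotes constants that depend only on their subscripts. For a probability measure $\nu$ with mean $m(\nu)$ and variance $v(\nu)$, set
$$g_\nu(x)=\nu\|x-u\|^2=\|x-m(\nu)\|^2+v(\nu).$$
The difference of two such functions is affine:
$$g_\nu(x)-g_{\nu'}(x)=g_\nu(t)-g_{\nu'}(t)+2\langle x-t,\,m(\nu')-m(\nu)\rangle.\tag{1}$$

Let $\mathcal S_h(P)$ be the convex set of probability measures $\nu$ such that $h\nu\le P$. By [6, Proposition 3.3],
$$d^2_{P,h}(x)=\min_{\nu\in\mathcal S_h(P)}g_\nu(x).\tag{2}$$
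A minimizer is called a *local sub-measure at $x$*, and its mean is a *local mean*. For each $x$ we fix one minimizer $P_{x,h}$, with mean $m_x$ and variance $v_x$.

### 2.2 Proximal local means

Fix a parameter $s\in(0,1]$. Only $s=1$ is used before Section 4.3.

**Definition 3.** For $z\in\mathbb R^d$, let $\nu_z$ be a minimizer over $\mathcal S_h(P)$ of the convex function
$$\Phi_z(\nu)=g_\nu(z)+\tfrac1s\|m(\nu)-z\|^2 .$$
We call $m(\nu_z)$ the *proximal local mean* of $z$. To a finite set $Z$ we associate the $|Z|$-power distance $f_{Z,s}=\min_{z\in Z}\sqrt{g_{\nu_z}}$.

A minimizer exists. Indeed, the densities $d\nu/dP$ form a weak-$*$ compact subset of $L_\infty(P)$, on which $m(\nu)$ and $\nu\|u\|^2$ are continuous. By (2), we always have $f_{Z,s}\ge d_{P,h}$.

**Lemma 4.** *The measure $\nu_z$ is a local sub-measure at the point $t$ defined by $z=\dfrac{st+m(\nu_z)}{1+s}$.*

*Proof.* Let $\nu,\nu'\in\mathcal S_h(P)$, $\lambda\in[0,1]$ and $t=z-(m(\nu)-z)/s$. Expanding the square and using (1) gives
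$$\Phi_z\big(\nu+\lambda(\nu'-\nu)\big)=\Phi_z(\nu)+\lambda\big(g_{\nu'}(t)-g_\nu(t)\big)+\tfrac{\lambda^2}s\|m(\nu')-m(\nu)\|^2.\tag{3}$$
Take $\nu=\nu_z$ and let $\lambda\to0$. We get $g_{\nu_z}(t)\le g_{\nu'}(t)$ for every $\nu'$. ∎

Thus $f_{Z,s}$ has the same form as the $k$-PDTM and the witnessed distance. Given a data point $z$, the witnessed distance uses the local sub-measure at $t=z$. With $s=1$, we instead choose $t$ so that $z$ is the midpoint of $t$ and its local mean.

Conversely, to each $x\in\mathbb R^d$ we associate the point
$$z_x=\frac{sx+m_x}{1+s}.$$

**Lemma 5.** *Let $\nu\in\mathcal S_h(P)$, $t\in\mathbb R^d$ and $z=\dfrac{st+m(\nu)}{1+s}$. For all $x$,*
$$g_\nu(x)-d^2_{P,h}(x)\le g_\nu(t)-d^2_{P,h}(t)+\frac{(1+s)^2}{2s}\|z_x-z\|^2 .$$
*In particular, for every finite set $Z$,*
$$f^2_{Z,s}(x)\le d^2_{P,h}(x)+\frac{(1+s)^2}{2s}\,d_Z^2(z_x).\tag{4}$$

*Proof.* Apply (1) with $\nu'=P_{x,h}$, and note that $g_{\nu'}(t)\ge d^2_{P,h}(t)$. The inner product is bounded by
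$$4s\langle x-t,\,m_x-m(\nu)\rangle\le\|s(x-t)+m_x-m(\nu)\|^2=(1+s)^2\|z_x-z\|^2 .$$
Inequality (4) then follows from Lemma 4. ∎

It remains to find a small set $Z$ that comes close to every $z_x$, relative to $d_{P,h}(x)$.

## 3 Coresets with distortion $\sqrt3$

### 3.1 One centre per data point

For $\delta\ge0$, call a finite set $S$ a *$\delta$-witness set* if $d_S^2\le(1+\delta)d^2_{P,h}$ on $\mathbb R^d$.

**Theorem 6.** *If $S$ is a $\delta$-witness set, then*
$$d_{P,h}\le f_{S,1}\le\sqrt{3+2\delta}\;d_{P,h}.$$
*In particular, if $P$ is supported on $n$ points, then for every $h$ some $n$-power distance lies between $d_{P,h}$ and $\sqrt3\,d_{P,h}$.*

*Proof.* Here $z_x=(x+m_x)/2$. By (2),
$$d^2_{P,h}(z_x)\le g_{P_{x,h}}(z_x)=\tfrac14\|x-m_x\|^2+v_x\le d^2_{P,h}(x).$$
Hence $d_S^2(z_x)\le(1+\delta)d^2_{P,h}(x)$, and (4) gives the bound. For the last claim, a finite support is a $0$-witness set. ∎

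### 3.2 About $1/h$ centres

We use a version with margin of the $\varepsilon$-net theorem [13]. Dimension-free bounds of this kind are classical in learning theory [18]. Since we need one that holds for all radii at once, a proof is given in Section A.1.

**Lemma 7.** *Let $\xi$ be a probability measure on $\mathbb R^d$ and $p,\delta\in(0,1]$. Let $S$ be an $N$-sample from $\xi$, with $N\ge\frac C{p\delta^2}\log\frac2{p\delta}$. With probability at least $1/2$, every $x\in\mathbb R^d$ and $r\ge0$ such that $\xi(\overline B(x,r))\ge p$ satisfy $d_S^2(x)\le(1+\delta)r^2$.*

**Theorem 8.** *Let $\delta\in(0,1]$, and let $S$ be a $k$-sample from $P$ with*
$$k\ge\frac C{\delta^3h}\log\frac2{\delta h}.$$
*With probability at least $1/2$, $S$ is a $\delta$-witness set, and therefore $d_{P,h}\le f_{S,1}\le\sqrt{3+2\delta}\,d_{P,h}$.*

*Proof.* Let $r^2=(1+\delta/3)d^2_{P,h}(x)$. Markov's inequality gives $P_{x,h}(\overline B(x,r))\ge\delta/4$, so $P(\overline B(x,r))\ge\delta h/4$. Apply Lemma 7 with parameters $\delta h/4$ and $\delta/3$, and use $(1+\delta/3)^2\le1+\delta$. ∎

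The $k$-PDTM $d_{P,h,k}$ minimizes $Pf^2$ among the power distances built from $k$ local sub-measures [2, Section 3]. By Lemma 4, $f_{S,1}$ is one of these.

**Corollary 9.** *For $k$ as in Theorem 8, any $k$-PDTM of $P$ satisfies $Pd^2_{P,h,k}(u)\le(3+2\delta)\,Pd^2_{P,h}(u)$.*

### 3.3 An algorithm for point clouds

Let $P$ be uniform on $n$ points, $h=q/n$ and $s=1$. Computing $\nu_z$ is then a convex quadratic program. It can be solved approximately by the Frank–Wolfe method (see [7]), using only nearest neighbour queries.

> **Input:** a data point $z$ and $\varepsilon\in(0,1]$.
>
> Let $\nu$ be uniform on the $q$ nearest neighbours of $z$, and set $D=g_\nu(z)$. Repeat:
>
> 1. Set $t=2z-m(\nu)$, and let $\nu'$ be uniform on the $q$ nearest neighbours of $t$.
> 2. Set $\gamma=g_\nu(t)-g_{\nu'}(t)$. If $\gamma\le\varepsilon D$, stop.
> 3. Replace $\nu$ by $\nu+\frac\gamma{32D}(\nu'-\nu)$.
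>
> **Output:** the centre $m(\nu)$ and the squared weight $v(\nu)$.

**Proposition 10.** *The algorithm stops after at most $128/\varepsilon+1$ updates. Its outputs at the $n$ data points define a power distance between $d_{P,h}$ and $\sqrt{3+2\varepsilon}\,d_{P,h}$.*

The proof is in Section A.2.

## 4 Distortions below $\sqrt3$

### 4.1 Lower bounds

The bounds of this section hold for arbitrary centres and weights. The power distance need not lie above the DTM.

**Lemma 11.** *Let $q\ge2$ and $D,\Gamma>0$. Let $\mathbb X,\mathbb Y$ be nonempty finite sets such that:*

*i) each $y\in\mathbb Y$ has $q$ points of $\mathbb X$, called its neighbours, at squared distance $D$, and all other points of $\mathbb X$ are at squared distance at least $D+\Gamma$;*

*ii) two distinct points of $\mathbb Y$ share at most one neighbour.*

*Assume that $c_*^2:=1+(1-1/q)\Gamma/D\le3$. For $h\le q/|\mathbb X|$, let $P$ give mass $h/q$ to each point of $\mathbb X$, and any remaining mass to one sufficiently remote point. Then a $k$-power distance with distortion at most $c<c_*$ satisfies*
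$$k\ge\frac{c_*^2-c^2}{q}\,|\mathbb Y|.$$

*Proof.* The remote point is placed so that, on the convex hull of $\mathbb Y$, $d^2_{P,h}$ is the mean squared distance to the $q$ nearest points of $\mathbb X$. Suppose that $a\,d_{P,h}\le f\le ac\,d_{P,h}$. Since $f/d_{P,h}\to1$ at infinity, we have $a\le1$.

Among the $k$ functions $\|\cdot-\theta_i\|^2+\omega_i^2$, one, say $g$, equals $f^2$ at $L\ge|\mathbb Y|/k$ points $y_1,\dots,y_L$ of $\mathbb Y$. Let $\bar y$ and $\sigma^2$ be the mean and variance of these points. Let $\nu$ be uniform on $q$ nearest points of $\mathbb X$ to $\bar y$. Then $g(\bar y)\ge a^2g_\nu(\bar y)$, so
$$a^2c^2D\ge\frac1L\sum_lg(y_l)=g(\bar y)+\sigma^2\ge a^2\big(g_\nu(\bar y)+\sigma^2\big)=\frac{a^2}L\sum_lg_\nu(y_l).$$

Let $j_l$ be the number of neighbours of $y_l$ in the support of $\nu$. By i), $g_\nu(y_l)\ge D+\Gamma(1-j_l/q)$. By ii), $\sum_l\binom{j_l}2\le\binom q2$. Since $j\le1+\binom j2$ for every integer $j\geq 0$, we get $\sum_lj_l\le L+\binom q2$. Therefore
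$$c^2\ge1+\frac\Gamma D\Big(1-\frac1q-\frac{q-1}{2L}\Big)=c_*^2-(c_*^2-1)\frac q{2L}\ge c_*^2-\frac qL .$$
Thus $L\le q/(c_*^2-c^2)$. ∎

**Theorem 12.** *Fix an integer $q\ge2$.*

*i) For $n=q^j$ with $j\ge1$, and $h=q/n$, there is a cloud of $n$ points for which distortion $c<\sqrt3$ requires $k\ge(3-c^2)q^{-2}\,n\log_qn$.*

*ii) Let $\rho=q/(q-1)$. For every small enough $h$, there is a finitely supported measure for which distortion $c<c_\rho$ requires $k\ge(c_\rho^2-c^2)\,h^{-\rho}/C_q$.*

*Proof.* i) Let $\mathbb X=\{e_1,\dots,e_q\}^j\subset(\mathbb R^q)^j$. A *line* is a set of $q$ points of $\mathbb X$ that agree in all blocks but one. Let $\mathbb Y$ be the set of centroids of the $jn/q$ lines. Lemma 11 applies with $D=1-1/q$ and $\Gamma=2$, so $c_*^2=3$.

ii) Let $d$ be the largest integer such that $\binom d{q-1}\le q/h$, and set $s=\rho^{-1/2}=\sqrt{1-1/q}$. With $A$ and $B$ ranging over subsets of $\{1,\dots,d\}$, let
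$$\mathbb X=\{\mathbf 1_A\mid |A|=q-1\},\qquad \mathbb Y=\{s\mathbf 1_B\mid |B|=q\}.$$
We have $\|s\mathbf 1_B-\mathbf 1_A\|^2=2(q-1)-2s|A\cap B|$. The neighbours of $s\mathbf 1_B$ thus correspond to the $q$ subsets $A\subset B$, and any two of them determine $B$. Lemma 11 applies with $D=2(q-1)(1-s)$ and $\Gamma=2s$. Since $1/q=1-s^2$,
$$c_*^2=1+\frac s{q(1-s)}=1+s+s^2=c_\rho^2 .$$
Finally, $|\mathbb Y|=\binom dq\ge h^{-\rho}/C_q$. ∎

By i), the constant $\sqrt3$ of Theorem 6 is optimal for each number of neighbours $q\ge2$, even if $O(n)$ centres are allowed.

### 4.2 Coresets of quadratic size

A witness set can imitate every sub-measure.

**Lemma 13.** *Let $S$ be a $\delta$-witness set and $\nu\in\mathcal S_h(P)$. There is a probability measure $\mu$ on $S$ such that $g_\mu\le(1+\delta)g_\nu$ on $\mathbb R^d$.*

*Proof.* The function $F(\mu,y)=g_\mu(y)-(1+\delta)g_\nu(y)$ is continuous, concave in $y$, and affine in $\mu$, which ranges over a compact simplex. For every $y$, (2) gives $\min_\mu F(\mu,y)=d_S^2(y)-(1+\delta)g_\nu(y)\le0$. By Sion's minimax theorem [19], $\min_\mu\sup_yF(\mu,y)\le0$. ∎

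Maurey's argument with two sample points now gives the following.

**Proposition 14.** *Let $S$ be a $\delta$-witness set and $Z=\{(u+u')/2\mid u,u'\in S\}$. Then $f_{Z,1}^2\le\big(1+(1+\delta)^2\big)d^2_{P,h}$.*

*Proof.* Let $\mu$ be given by Lemma 13 for $\nu=P_{x,h}$. Applying the inequality of that lemma in each variable in turn,
$$d_Z^2(z_x)\le\mu^{\otimes2}\big\|z_x-\tfrac{u+u'}2\big\|^2\le(1+\delta)^2P_{x,h}^{\otimes2}\big\|z_x-\tfrac{u+u'}2\big\|^2 .$$
The last integral equals $\frac14\|x-m_x\|^2+\frac12v_x\le\frac12d^2_{P,h}(x)$. We conclude with (4). ∎

### 4.3 Between linear and quadratic size

**Theorem 15.** *Let $1\le\rho<2$ and $\varepsilon>0$. For all $d$, $P$ and $h$, there is a $k$-power distance $f$, built from local sub-measures, such that*
$$k\le C_{\rho,\varepsilon}\,h^{-\rho-\varepsilon}\qquad\text{and}\qquad d_{P,h}\le f\le c_\rho\,d_{P,h}.$$

*Sketch of proof.* Take $s=\rho^{-1/2}$ and $\beta=2s^2/(1+s)$. By (4), we need a set $Z$ with $d_Z^2(z_x)\le\beta\,d^2_{P,h}(x)$ for all $x$.

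Let $U$ be uniform on a witness set of $N$ points. Observe $U$ with Gaussian noise of a random level, and let $o$ be the posterior mean of $U$. The random point $\beta U+(1-\beta)o$ is close enough to any given $z_x$ with probability about $N^{-\rho}$. To see this, we add a drift that steers the noise towards $z_x$, and bound the cost of the change of measure. Lemma 7 turns this bound into a set $Z$ that works for all $x$. The complete proof is in Appendix B. ∎

### 4.4 The size exponent

Let $K(c,h)$ be the least $k$ such that every $P$, in every dimension, admits a $k$-power distance with distortion at most $c$. Set
$$E(c)=\limsup_{h\to0}\frac{\log K(c,h)}{\log(1/h)}.$$

**Corollary 16.**

*i) $E(c)=1$ if and only if $c\ge\sqrt3$.*

*ii) For $1\le\rho\le2$, we have $2-1/\rho\le E(c_\rho)\le\rho$. Hence $E(c)=1+\frac23(3-c^2)+O((3-c^2)^2)$ as $c\uparrow\sqrt3$.*

*iii) If $\rho=q/(q-1)$ for an integer $q\ge2$, then $E(c)\to\rho$ as $c\uparrow c_\rho$.*

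*iv) $E(c)=2$ for $\sqrt2<c<c_2$.*

*Proof.* We always have $K(c,h)\ge\lfloor1/h\rfloor$. Theorem 15 gives $E(c_\rho)\le\rho$ for $1\le\rho<2$. Theorem 8 and Proposition 14 give $E(c)\le2$ for $c>\sqrt2$. Theorem 12 gives $E(c)\ge q/(q-1)$ for $c<c_{q/(q-1)}$. Since $\rho\mapsto c_\rho$ is continuous and strictly decreasing, this proves i), iii), iv) and the upper bound in ii).

For the lower bound in ii) with $\rho>1$, take $q=\lfloor1/(\rho-1)\rfloor+2$, so that $2-1/\rho\le q/(q-1)<\rho$. The expansion follows from $3-c_\rho^2=\frac32(\rho-1)+O((\rho-1)^2)$. ∎

We do not know the exact value of $E$ between consecutive points $c_{q/(q-1)}$, nor whether the logarithm in Theorem 8 is needed.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 7

Set $L=\lceil64/\delta^2\rceil$. We first prove a deterministic claim, by the perceptron argument [16].

*Claim. Every set $T$ of at most $2N$ points has a family $\mathcal A(T)$ of at most $(4N)^{L+3}$ subsets with the following property. Whenever $r>0$ and $\overline B(x,r)$ meets $T$, some $A\in\mathcal A(T)$ satisfies*
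$$T\cap\overline B(x,r)\subset A\subset\overline B\big(x,\sqrt{1+\delta}\,r\big).$$

Pick $u_0\in T\cap\overline B(x,r)$ and let $T_0=T\cap\overline B(u_0,2r)$, which contains $T\cap\overline B(x,r)$. Start from $y=u_0$. As long as some $u\in T_0$ satisfies $|\langle x-y,u-u_0\rangle|>\delta r^2/4$, add $\pm\frac\delta{16}(u-u_0)$ to $y$, with the sign of this inner product. Each step decreases $\|x-y\|^2$ by at least
$$\frac{\delta^2r^2}{32}-\frac{\delta^2r^2}{64}=\frac{\delta^2r^2}{64},$$
so there are at most $L$ steps.

At the end, set $b=\|x-u_0\|^2-\|y-u_0\|^2$. For every $u\in T_0$,
$$\big|\,\|x-u\|^2-\|y-u\|^2-b\,\big|=2|\langle x-y,u-u_0\rangle|\le\delta r^2/2 .$$
Thus $A=\{u\in T_0\mid\|y-u\|^2+b\le(1+\delta/2)r^2\}$ has the required property.

There are at most $2N$ choices for $u_0$, and then at most $2N$ for $T_0$. There are at most $(4N)^L$ choices for $y$, since short runs can be padded with null steps $u=u_0$. Finally, there are at most $2N$ choices for $A$. This proves the claim.

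We now use double sampling. Let $\mathcal B$ be the event that the conclusion of the lemma fails for $S=\{X_1,\dots,X_N\}$. Failure is a strict inequality, so a failing ball can be slightly enlarged to a failing ball with rational centre and positive rational radius. In particular, $\mathcal B$ is measurable. On $\mathcal B$, select the first such ball in a fixed enumeration.

Let $X'_1,\dots,X'_N$ be an independent sample, and let $T$ be the union of the two samples. Since $Np\ge8$, Chebyshev's inequality shows that the selected ball contains at least $Np/2$ of the $X'_i$ with conditional probability at least $1/2$. In that case, some $A\in\mathcal A(T)$ contains no $X_i$ and at least $Np/2$ of the $X'_i$.

Exchange $X_i$ and $X'_i$ with probability $1/2$, independently for each $i$. This preserves both $T$ and the law of the samples. A fixed $A$ has the above property after the exchanges with probability at most $2^{-Np/2}$. Hence
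$$\mathbb P(\mathcal B)\le2(4N)^{L+3}2^{-Np/2},$$
which is at most $1/2$ when $C$ is large enough. ∎

### A.2 Proof of Proposition 10

If $D=0$, then $\nu=\delta_z$ and the algorithm stops at once. Assume that $D>0$. We have $\Phi_z(\nu)=v(\nu)+2\|m(\nu)-z\|^2$, which is initially at most $2D$.

As long as $\Phi_z(\nu)\le2D$,
$$g_{\nu'}(t)\le g_\nu(t)=v(\nu)+4\|m(\nu)-z\|^2\le4D .$$
Hence $\gamma\le4D$, so the update is a convex combination. Moreover, $m(\nu)$ and $m(\nu')$ both lie within $2\sqrt D$ of $t$, so $\|m(\nu')-m(\nu)\|^2\le16D$. By (3), the update decreases $\Phi_z$ by at least $\gamma^2/(64D)$. In particular, the bound $\Phi_z(\nu)\le2D$ persists.

Let $e_j=(\Phi_z(\nu)-\min\Phi_z)/D$ after $j$ updates. Applying (3) with $\lambda=1$ and with $\nu_z$ in place of $\nu'$ shows that $\gamma\ge e_jD$. Thus $e_{j+1}\le e_j-e_j^2/64$, which gives $e_j\le64/j$. After $\lceil64/\varepsilon\rceil$ updates we have $e_j\le\varepsilon$. Each further update decreases $e_j$ by at least $\varepsilon^2/64$, so at most $64/\varepsilon$ remain.

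Let $\tilde\nu_u$ be the final measure for the data point $u$. Lemma 5 and the stopping rule give
$$g_{\tilde\nu_u}(x)\le d^2_{P,h}(x)+\varepsilon\,d^2_{P,h}(u)+2\|z_x-u\|^2 .$$
Integrate in $u$ with respect to $P_{x,h}$. As in Theorem 6, $P_{x,h}\|z_x-u\|^2\le d^2_{P,h}(x)$. By (2),
$$P_{x,h}d^2_{P,h}(u)\le P_{x,h}\,g_{P_{x,h}}(u)=2v_x\le2d^2_{P,h}(x).$$
Hence $\min_ug_{\tilde\nu_u}(x)\le(3+2\varepsilon)d^2_{P,h}(x)$. The lower bound follows from (2). ∎

## B Proofs for Section 4

### B.1 A regret bound for the posterior mean

Let $S\subset\mathbb R^d$ have $N\ge2$ points, and let $W$ be a standard Brownian motion in $\mathbb R^d$. For $\tau\ge0$ and $y\in\mathbb R^d$, set
$$G(\tau,y)=\log\sum_{u\in S}\exp\Big(\langle u,y\rangle-\frac\tau2\|u\|^2\Big),\qquad o(\tau,y)=\nabla_yG(\tau,y).$$
If $U$ is uniform on $S$ and independent of $W$, then $o(\tau,y)$ is the mean of $U$ given $\tau U+W_\tau=y$. The map $o$ takes values in the convex hull of $S$. Its Jacobian in $y$ is the covariance matrix of a measure on $S$, so $o$ is Lipschitz in $y$, uniformly in $\tau$.

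The next lemma is the continuous-time form of the regret bound for exponential weights [5]. Its special case (6) is closely related to Duncan's formula [9].

**Lemma 17.** *Let $w(\tau,y)$ be bounded, continuous and uniformly Lipschitz in $y$. Let $Y$ solve $dY_\tau=w(\tau,Y_\tau)\,d\tau+dW_\tau$ with $Y_0=0$. Write $w_\tau=w(\tau,Y_\tau)$ and $o_\tau=o(\tau,Y_\tau)$. For all $u\in S$ and $T>0$,*
$$\mathbb E\int_0^T\|w_\tau-o_\tau\|^2d\tau\le\mathbb E\int_0^T\|w_\tau-u\|^2d\tau+2\log N.\tag{5}$$

*Proof.* Differentiation gives $\partial_\tau G+\frac12\Delta G=-\frac12\|o\|^2$. By Itô's formula,
$$\mathbb E\,G(T,Y_T)=\log N+\mathbb E\int_0^T\Big(\langle o_\tau,w_\tau\rangle-\tfrac12\|o_\tau\|^2\Big)d\tau .$$
On the other hand, $G(T,Y_T)\ge\langle u,Y_T\rangle-\frac T2\|u\|^2$. The expectation of this lower bound is $\mathbb E\int_0^T(\langle u,w_\tau\rangle-\frac12\|u\|^2)\,d\tau$. Completing the squares gives (5). ∎

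Write $o^u_\tau=o(\tau,\tau u+W_\tau)$. The choice $w\equiv u$ gives
$$\mathbb E\int_0^\infty\|o^u_\tau-u\|^2d\tau\le2\log N.\tag{6}$$

### B.2 A covering lemma

**Lemma 18.** *Let $1<\rho<2$, $s=\rho^{-1/2}$, $\beta=2s^2/(1+s)$ and $0<\delta\le1/7$. Let $S$ be a $\delta$-witness set with $N\ge2$ points. There is a set $Z$ with $|Z|\le C_{\rho,\delta}N^{\rho+7\delta}$ such that*
$$d_Z^2(z_x)\le(1+12\delta)\,\beta\,d^2_{P,h}(x)\qquad\text{for all }x\in\mathbb R^d .$$

*Proof.* Note that $0<\beta<1$. Define a measure on $\mathbb R^d$ by
$$\Xi(A)=\frac1N\sum_{u\in S}\mathbb E\int_0^\infty\|o^u_\tau-u\|^2\,\mathbf 1_A\big(\beta u+(1-\beta)o^u_\tau\big)\,d\tau .$$
By (6), its total mass lies in $(0,2\log N]$. Let $\xi$ be the corresponding probability measure. The weight $\|o^u_\tau-u\|^2$ is what allows this single measure to serve all scales.

Fix $x$ and set $D=d^2_{P,h}(x)$. If $D=0$, then $z_x=x\in S$. Assume that $D>0$, and set
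$$J_0=2(\rho-1)\log N,\qquad T=\frac{\beta J_0}D,\qquad R^2=(1+7\delta)\beta D .$$
We will prove that
$$d_S(z_x)\le(1+\delta)R\qquad\text{or}\qquad\xi\big(\overline B(z_x,R)\big)\ge N^{-\rho-6\delta}/C_{\rho,\delta}.\tag{7}$$

*Step 1: choice of the drift.* Define $w$ by
$$\beta\,w(\tau,y)+(1-\beta)\,o(\tau,y)=z_x,$$
and let $Y$, $w_\tau$ and $o_\tau$ be as in Lemma 17. With $\alpha=s/(1+s)$, we have $z_x-m_x=\alpha(x-m_x)$. Hence
$$w_\tau-m_x=(1-\beta)(w_\tau-o_\tau)+\alpha(x-m_x).$$
The Cauchy–Schwarz inequality gives $\|a+\alpha b\|^2\le\frac{\|a\|^2}{1-\alpha^2}+\|b\|^2$ for all vectors $a,b$. Since $\|x-m_x\|^2+v_x=D$, we obtain
$$g_{P_{x,h}}(w_\tau)\le\kappa\|w_\tau-o_\tau\|^2+D,\qquad\kappa=\frac{(1-\beta)^2}{1-\alpha^2}.\tag{8}$$
Now $1-\beta=\frac{(1-s)(1+2s)}{1+s}$ and $1-\alpha^2=\frac{1+2s}{(1+s)^2}$. Therefore
$$\kappa=(1-\beta)(1-s^2)=(1-\beta)\frac{\rho-1}\rho\le\frac12 .$$
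This expression for $\kappa$ is equivalent to the identity
$$2\kappa\log N+TD=(1-\kappa)J_0.\tag{9}$$

*Step 2: the drift stays close to one point of $S$.* Let $\mu$ be given by Lemma 13 for $\nu=P_{x,h}$, and set $J=\mathbb E\int_0^Tg_\mu(w_\tau)\,d\tau$, which is finite. Integrating (5) with respect to $\mu$ gives
$$\mathbb E\int_0^T\|w_\tau-o_\tau\|^2d\tau\le J+2\log N .$$
By Lemma 13, (8) and (9),
$$J\le(1+\delta)\big(\kappa(J+2\log N)+TD\big)=(1+\delta)\big(\kappa J+(1-\kappa)J_0\big).$$
As $\kappa\le1-\kappa$, this yields $J\le\frac{1+\delta}{1-\delta}J_0\le(1+3\delta)J_0$. Hence there is a non-random $u\in S$ such that
$$I:=\int_0^T\|w_\tau-u\|^2d\tau\qquad\text{satisfies}\qquad\mathbb EI\le(1+3\delta)J_0\le3\log N .$$

*Step 3: a favourable event.* Let $M=\int_0^T\langle u-w_\tau,dW_\tau\rangle$, so that $\mathbb EM^2=\mathbb EI$. The inequalities of Markov and Chebyshev give
$$\mathbb P\big(I\le(1+5\delta)J_0\big)\ge\frac{2\delta}{1+5\delta}\ge\delta,\qquad\mathbb P\Big(|M|>\sqrt{6\delta^{-1}\log N}\Big)\le\frac\delta2 .$$
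Thus the event $\mathcal E=\{I\le(1+5\delta)J_0,\ |M|\le\sqrt{6\delta^{-1}\log N}\}$ has probability at least $\delta/2$. Since $\sqrt{6\delta^{-1}\log N}\le\delta\log N+\frac3{2\delta^2}$, on $\mathcal E$ we have
$$e^{M-I/2}\ge\ell:=e^{-3/(2\delta^2)}\,N^{-(\rho-1)-6\delta}.$$

Call $\tau\in[0,T]$ *good* if $\|w_\tau-u\|^2\le(1+7\delta)J_0/T$. On $\mathcal E$, the good times have Lebesgue measure at least $\frac{2\delta}{1+7\delta}T\ge\delta T$. Set $a_\tau=\beta u+(1-\beta)o_\tau$. Then $z_x-a_\tau=\beta(w_\tau-u)$, so $\|z_x-a_\tau\|\le R$ at good times.

*Step 4: change of measure.* Suppose that $d_S(z_x)>(1+\delta)R$. At good times we then have
$$\|o_\tau-u\|\ge\|a_\tau-u\|\ge\delta R .$$
The drift $u-w_\tau$ is bounded, so Girsanov's theorem applies. Under the probability with density $e^{M-I/2}$, the process $(Y_\tau)_{\tau\le T}$ is a Brownian motion with constant drift $u$. Keeping only the term $u$ and the times $\tau\le T$ in the definition of $\Xi$, we get
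$$\Xi\big(\overline B(z_x,R)\big)\ge\frac1N\,\mathbb E\Big[e^{M-I/2}\int_0^T\|o_\tau-u\|^2\,\mathbf 1_{\|z_x-a_\tau\|\le R}\,d\tau\Big]\ge\frac\ell N\cdot\frac\delta2\cdot\delta T\cdot\delta^2R^2 .$$
Now $TR^2\ge2\beta^2(\rho-1)\log N$, and $\Xi$ has mass at most $2\log N$. Hence
$$\xi\big(\overline B(z_x,R)\big)\ge\tfrac12\,\delta^4\beta^2(\rho-1)\,\frac\ell N,$$
which proves (7).

*Step 5: conclusion.* Neither $\xi$ nor the lower bound in (7) depends on $x$. Lemma 7 therefore provides a set $Z'$ of at most $C_{\rho,\delta}N^{\rho+7\delta}$ points such that $d^2_{Z'}(z_x)\le(1+\delta)R^2$ whenever the second alternative in (7) holds. For $Z=S\cup Z'$ and every $x$,
$$d_Z^2(z_x)\le(1+\delta)^2(1+7\delta)\beta D\le(1+12\delta)\beta D .\qquad∎$$

### B.3 Proof of Theorem 15

Choose $\rho'$ with $\rho<\rho'<\min(2,\rho+\varepsilon/2)$. Since $c_{\rho'}<c_\rho$, we can choose $\delta\in(0,1/7]$ such that $(1+12\delta)c_{\rho'}^2\le c_\rho^2$ and $7\delta<\varepsilon/2$.

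Theorem 8 provides a $\delta$-witness set with $N\le C_\delta h^{-1}\log(2/h)$ points. Adding a point if necessary, we may assume that $N\ge2$. Let $Z$, $s$ and $\beta$ be given by Lemma 18 applied with $\rho'$. As $\rho'+7\delta<\rho+\varepsilon$, we have $|Z|\le C_{\rho,\varepsilon}h^{-\rho-\varepsilon}$.

Since $\frac{(1+s)^2}{2s}\beta=s+s^2$, inequality (4) gives
$$d^2_{P,h}\le f^2_{Z,s}\le\big(1+(1+12\delta)(s+s^2)\big)d^2_{P,h}\le(1+12\delta)c_{\rho'}^2\,d^2_{P,h}\le c_\rho^2\,d^2_{P,h}.$$
By Lemma 4, $f_{Z,s}$ is built from local sub-measures. ∎
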